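# The Price of Depth in Activation Quantization: Tight Worst-Case Bounds for Wide, Stable Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Pipeline-parallel training over slow networks quantizes activations to a few bits per coordinate. We ask whether a fixed number of bits can suffice as the number $K$ of stages grows. We study non-convex objectives with $N\le\infty$ examples, smooth per-example losses and bounded variance. Activations have width $d$, and a parameter $\Lambda$ bounds the size of the messages and their sensitivity to parameter changes and transmission errors. Uncompressed variance-reduced SGD finds an $\varepsilon$-stationary point in $O(T)$ forward–backward passes, where $T=\varepsilon^{-2}\min\{\sqrt N,1/\varepsilon\}$.

For $C\log K\le\Lambda\le\mathrm{poly}(K)$ and $d\ge C\varepsilon^{-2}\log(K/\varepsilon)$, we prove that the worst-case communication cost is $\Theta(dTK\log K)$ bits. This is $\Theta(\log K)$ bits per coordinate, link and pass. The lower bound allows arbitrary interaction, storage and local computation. It rests on a new $K$-party information inequality. We also show that protocols which visit each example once, with at most $b$ bits per coordinate, can need $\exp(\Omega(K4^{-b}))$ examples to reach accuracy $1/(8d)$, even when all middle stages are rotations.

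## 1 Introduction

A model that is too large for one device can be cut into $K$ consecutive stages. Every training example then sends activations forward, and their gradients backward, across $K-1$ links. On a slow network this traffic dominates the running time. Quantizing it directly biases the gradient, because later stages are non-linear.

Wang et al. [1] addressed the bias with AQ-SGD, which quantizes the change in an example's activation between epochs. They proved convergence and fine-tuned eight-stage pipelines with 2–4 bits per activation. Clapping [2] later removed the need to store a message for every example.

However, the role of depth is unresolved. The experiments in [1] show direct quantization deteriorating as stages are added, and the bounds in [2] contain factors exponential in $K$. These findings concern particular algorithms. Another scheme might code many examples jointly, use feedback, or reuse all earlier epochs. We ask:

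- **Q1.** *Does depth force every training protocol to spend more bits per activation?*
- **Q2.** *Can the minimum number of bits be attained without increasing the order of the number of passes?*

Under the assumptions of Section 3.2, both answers are yes.

**(Contribution 1)** For $d\ge C\varepsilon^{-2}\log(K/\varepsilon)$ and $\Lambda\ge C\log K$, any $j$ links must together be able to carry $\Omega(dT\,j\log(j+1))$ bits. A method with a fixed bit width therefore needs $\Omega(T\log K)$ passes in the worst case.

**(Contribution 2)** We give an algorithm, MQ-SGD, that uses $O(T)$ passes. For any chosen ranking of the links, it sends an average of $O(\log((j+1)\Lambda))$ bits per coordinate over the link of rank $j$. This bit width does not grow with $d$, $N$ or $1/\varepsilon$.

**(Contribution 3)** Suppose that $K$ machines hold random phases whose products have bias $\rho$. We prove that $B$ bits of interaction reveal only $O(\rho^2B/(K\log K))$ information about the bias. This extends the two-party inequality of [16], up to constants, and is the source of the depth factor.

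**(Contribution 4)** If examples cannot be revisited, the penalty can be far larger. With $(\frac12-a)\log_2K$ bits per coordinate, reaching accuracy $1/(8d)$ can take $\exp(\Omega(K^{2a}))$ examples.

**Table 1.** Summary of results. The assumptions differ between rows, and the first three rows hide their dependence on $K$.

| Method | Passes | Bits per coordinate |
|---|---|---|
| AQ-SGD [1] | $O(N^2\varepsilon^{-4})$ | $O(\log d)$; first visit uncompressed |
| Clapping-FC [2] | $O(\varepsilon^{-6})$ | contractive compressor |
| Clapping-FU [2] | $O(\varepsilon^{-4})$ | new examples uncompressed |
| MQ-SGD | $O(T)$ | $O(\log(K\Lambda))$ on average |
| Any method, under the conditions of Theorem 3.1(b) | $\Omega(T\log K/b)$ | $b$ |

## 2 Overview and Problem Formulation

**Problem Formulation.** Machines $1,\dots,K$ lie on a line. Machine $k$ holds parameters $x^{(k)}$, a differentiable stage $a_k$ and a local regularizer $r_k$. On an example $\xi$,
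$$h_1=a_1(\xi,x^{(1)}),\qquad h_k=a_k(\xi,h_{k-1},x^{(k)}),\qquad f_\xi(x)=h_K+\sum_k r_k(x^{(k)}),$$
where $h_1,\dots,h_{K-1}\in\mathbb R^d$ and $h_K\in\mathbb R$. The objective is $f=\mathbb E_{\xi\sim\mathcal D}f_\xi$. The distribution $\mathcal D$ is uniform on at most $N$ examples, and $N=\infty$ allows any distribution.

A *pass* is one run of backpropagation. Its *exact messages* are $h_k$ and $\nabla_{h_k}h_K$ for $k<K$.

**Protocols.** Each machine knows only its own stage and regularizer. It has unlimited memory and computation, and all machines share random bits. In each round, neighbours exchange arbitrary messages.

A protocol has *budgets* $B_1,\dots,B_{K-1}$ if, for each value of the random bits, the complete record of link $k$ takes at most $2^{B_k}$ values. The record includes timing. At the end each machine outputs its block of a point $\hat x$. The protocol *succeeds* on an instance if $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

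**Difficulties in Deep Pipelines.** Quantization errors made at $K$ links add up, which suggests that each should be polynomially small in $K$. This reasoning does not give a lower bound. An optimizer needs only averages of gradients, so it might extract a very weak signal from each of many examples. It might also learn about the other stages once and reuse that knowledge throughout training. Our proof must exclude both strategies.

**Notation.** Norms are Euclidean, logarithms are natural unless marked, and $c,C>0$ denote absolute constants. We write $T=\varepsilon^{-2}\min\{\sqrt N,1/\varepsilon\}$. The sorted budgets are $B_{(1)}\le\dots\le B_{(K-1)}$, and the link with budget $B_{(j)}$ has *rank* $j$.

## 3 MQ-SGD: Theoretical Analysis and Implementation

### 3.1 MQ-SGD Algorithm

MQ-SGD stands for multilevel quantized SGD. In a *pass at tolerance $r$*, the link of rank $j$ rounds each message to a grid, with Euclidean error at most $r/(4\Lambda j^2)$. The grid point is encoded relative to a *reference* vector that both ends know, initially zero. Let $G(\xi,x,r)$ be the resulting gradient.

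To remove the bias, draw $J\ge1$ with $\Pr(J=l)=2^{-l}$, and combine three passes:
$$\hat G(\xi,x,r)=G(\xi,x,r)+2^J\big[G(\xi,x,2^{-J}r)-G(\xi,x,2^{1-J}r)\big].$$
Each call uses an independent $J$.

**Algorithm 1 (MQ-SGD).** Set $\gamma=\varepsilon/200$, $x_0=0$ and $r_l=2^l\gamma$. Use *cached mode* if $N\le\varepsilon^{-2}$, taking $N$ to be the actual number of examples, and *online mode* otherwise. Let $2^m$ be the largest power of two not exceeding $\sqrt N$ in cached mode, or $1/\gamma$ in online mode. For $\tau=0,\dots,\lceil\gamma^{-2}\rceil-1$:

1. If $2^m$ divides $\tau$, let $v_\tau$ be the average of $\hat G(\xi,x_\tau,r_m)$ over all $N$ examples (cached mode) or over $4^m$ fresh draws (online mode). In cached mode, then replace each example's references by the messages received in its pass at tolerance $r_m$.
2. Otherwise, let $2^l$ be the largest power of two dividing $\tau$, and put $\tau'=\tau-2^l$. Let $v_\tau$ be $v_{\tau'}$ plus the average of $\hat G(\xi,x_\tau,r_l)-\hat G(\xi,x_{\tau'},r_l)$ over $4^l(m-l)^2$ fresh draws.
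3. Project each machine's block of $v_\tau$ onto the ball of radius $3/\gamma$, obtaining $\bar v$. Agree on a number $\nu$ with $1\le\nu/\max\{\|\bar v\|,\gamma\}\le2$, and set $x_{\tau+1}=x_\tau-\gamma\bar v/\nu$.

Output $x_\tau$ for a uniformly random $\tau$.

### 3.2 Theoretical Analysis

**Assumptions.** Fix $\Lambda\ge2$.

- **(A1: Optimization assumptions)** Each $\nabla f_\xi$ is 1-Lipschitz, $\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le1$ for all $x$, and $f(0)-\inf f\le1$.
- **(A2: Stability assumptions)** Every exact message has norm at most $\Lambda$ and is $\Lambda$-Lipschitz in $x$. If errors whose norms sum to $\delta$ are added to the messages of a pass, then every message and the computed gradient stay within $\Lambda\delta$ of their exact values.

A1 asks for smoothness of each example's loss, as is usual for variance reduction, whereas [1] asks it of $f$. For an example of A2, suppose that all stages are 1-Lipschitz with 1-Lipschitz Jacobians and that activations lie in the unit ball. Forward errors are then at most $\delta$ and backward errors are $O(K\delta)$, so A2 holds with $\Lambda=O(K^{3/2})$.

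**Theorem 3.1.** *Let $K\ge2$, $1\le N\le\infty$ and $\varepsilon\le c$.*

*(a) Suppose that $d\ge\log(K/\varepsilon)$ and $B_{(j)}\ge C\,dT\log((j+1)\Lambda)$ for every $j$. Then MQ-SGD, stopped if it would exceed a budget, succeeds on every instance satisfying A1 and A2. It uses $O(T)$ passes.*

*(b) Suppose that $d\ge C\varepsilon^{-2}\log(K/\varepsilon)$ and $\Lambda\ge C\log K$. If a protocol succeeds on every instance satisfying A1 and A2, then*
$$B_{(1)}+\dots+B_{(j)}\ \ge\ c\,dT\,j\log(j+1)\qquad\text{for every }j\le K-1 .$$

The proof is in Appendix A. In the hard instances, each stage multiplies complex coordinates by private random phases, and the descent direction is a small bias in the products of these phases. If each machine reveals $b$ bits about its phase, the conditional mean of the product has size at most $\exp(-\Omega(K4^{-b}))$. A useful observation therefore costs about $K\log K$ bits. We show that this price cannot be amortized. We then build a landscape that requires a long sequence of independent directions, each hidden behind new phases.

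**Tightness.** Under the conditions of (b), with $\Lambda$ at most a fixed polynomial in $K$, the optimal total budget is
$$\Theta\big(d\,K\log K\cdot\varepsilon^{-2}\min\{\sqrt N,1/\varepsilon\}\big).$$
The two bounds also match for each individual link of rank $j\ge\Lambda$.

The factor $\log K$ is not explained by ill-conditioning. The hard instances have $\Lambda=O(\log K)$, so $\log\Lambda$ is much smaller than $\log K$. Their middle stages have Jacobians of norm at most one at every exact activation. They also satisfy the multi-stage assumptions GA1 and GA2 of [1] with constants independent of $K$.

**Single-visit protocols.** Suppose that independent examples arrive one at a time, that each machine observes only its own stage map on the current example, and that all messages are broadcast. Call a protocol *single-visit with width $b$* if:

- the messages of a middle machine depend only on its current map, the shared randomness and earlier broadcasts; and
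- the middle machines together write at most $b(d-1)(K-2)$ bits per example.

Machines $1$ and $K$ are unrestricted.

**Theorem 3.2.** *Let $K\ge3$, $d\ge2$ and $\varepsilon=1/(8d)$. There are two instances satisfying A1 and A2 with $\Lambda=O(1)$, whose middle stages are example-dependent rotations without parameters, such that every single-visit protocol of width $b$ that succeeds on both needs at least*
$$\tfrac1{18}\exp\big((K-2)4^{-b}/8\big)$$
*examples.*

The proof is in Appendix B. On the same instances, MQ-SGD needs $O(d^3)$ examples, with $O(\log K)$ bits per coordinate on average.

### 3.3 Implementation

**Additional storage.** Each machine keeps $O(\log(1/\varepsilon))$ vectors of the size of its parameter block. Online mode stores nothing per example. Cached mode stores one reference per example and message, like the buffers of AQ-SGD.

## 4 Related Work

**Activation compression.** AQ-SGD [1], Clapping [2] and error feedback for vertical federated learning [3] give convergence guarantees for specific algorithms. Bakong et al. [4] construct unbiased approximations of the backward pass. Subspace methods such as [5] restrict the model so that a narrower vector crosses each link. We treat the stages as given.

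**Debiasing and variance reduction.** Our upper bound combines known tools. The estimator $\hat G$ is the randomized telescoping sum of Rhee and Glynn [6]; multilevel estimators have been applied to gradient compression in [7]. The rate $T$ is that of SPIDER [8], and nested or dyadic schedules appear in [9, 10]. Coding against an example's previous message comes from [1].

**Lower bounds in optimization.** The study of bit complexity goes back to Tsitsiklis and Luo [11]. Our landscape adapts the chain idea of [12, 13], whose bounds count oracle calls. Colin et al. [14] prove time lower bounds for pipelines under a linear-span restriction. These oracle arguments do not apply when a machine can inspect its entire stage and encode it freely.

**Communication complexity.** For two parties, detecting a correlation $\rho$ costs $\Theta(\rho^{-2})$ bits [15, 16]. Proposition A.4 uses a symmetric comparison of correlations, as in [15], and a decomposition into product measures, in the spirit of [17]. Bounds of order $K\log K$ for a single sum of phases are known from quantum nonlocality [18, 19]. Our inequality shows that the two costs multiply, however many phases are coded together.

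## 5 Conclusion

For wide, stable pipelines, the worst-case cost of non-convex training is $\Theta(\log K)$ bits per activation coordinate at the variance-reduced number of passes. Multilevel quantization attains this cost, and no use of storage or interaction improves its order. When examples cannot be revisited, a fixed bit width can make the cost exponential in the depth.

## A Proof of the Main Theorem

Section A.1 proves the upper bound. The lower bound uses an information inequality (A.2), a hard search problem (A.3), and a pipeline that encodes this problem (A.4).

### A.1 The upper bound

**Lemma A.1.** *We have $\mathbb E\hat G(\xi,x,r)=\nabla f_\xi(x)$ and $\|\hat G(\xi,x,r)-\nabla f_\xi(x)\|\le4r$. If every exact message is within $R$ of its reference, a pass at tolerance $r$ costs $O\big(d\log((j+1)\Lambda(2+R/r))\big)$ bits on the link of rank $j$.*

*Proof.* The rounding errors sum to at most $2\sum_j r/(4\Lambda j^2)\le r/\Lambda$. By A2, all messages and $G(\xi,x,r)$ are within $r$ of their exact values. Hence $\mathbb E\hat G$ telescopes to $\nabla f_\xi(x)$, and the error of $\hat G$ is at most $r+2^J(2^{-J}+2^{1-J})r=4r$.

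Rounding to a grid of spacing $\delta/\sqrt d$ has error at most $\delta$. By a volume comparison, vectors in a ball of radius $R+r$ round to at most $(C+C(R+r)/\delta)^d$ grid points. Take $\delta=r/(4\Lambda j^2)$. ∎

**Proof of Theorem 3.1(a).** Every step has length at most $\gamma$. Let $e_\tau=v_\tau-\nabla f(x_\tau)$.

*Accuracy.* In Step 1, $\mathbb E\|e_\tau\|^2$ is at most $16r_m^2/N$ in cached mode and $(1+16r_m^2)/4^m$ in online mode. Both are at most $20\gamma^2$.

In Step 2 each sampled difference has norm at most $9r_l$. Given the past, $e_\tau-e_{\tau'}$ therefore has mean zero and second moment at most $81\gamma^2/(m-l)^2$. Along the chain $\tau,\tau',\tau'',\dots$ each level occurs at most once, so
$$\mathbb E\|e_\tau\|^2\le(20+81\pi^2/6)\gamma^2\le154\gamma^2 .$$

Since $\|\nabla f(x_\tau)\|\le\sqrt2+\gamma\tau\le3/\gamma$, the projection does not increase the error. Smoothness and the inequality $\|\bar v\|^2/\nu\ge(\|\bar v\|-\gamma)/2$ give
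$$f(x_{\tau+1})\le f(x_\tau)-\tfrac\gamma2\|\nabla f(x_\tau)\|+\tfrac{3\gamma}2\|e_\tau\|+\gamma^2 .$$
Summing yields $\mathbb E\|\nabla f(\hat x)\|\le42\gamma$. Thus $\|\nabla f(\hat x)\|>\varepsilon$ with probability at most $0.21$.

*Communication.* We can use $R=2\Lambda r_m$ in Lemma A.1. In online mode this holds because $r_m\ge1/2$. In cached mode each reference had error at most $r_m$ when stored, and the parameters have since moved by at most $r_m$. The exception is the first use of Step 1 in cached mode, where $R=\Lambda$. This costs an additional $O(Nd\log(1/\gamma))=O(dT)$ bits per link.

Let $X$ be the sum of $1+m-l+J$ over all calls $\hat G(\cdot,\cdot,r_l)$. Apart from that exception, the passes cost $O(dX\log((j+1)\Lambda))$ bits on the link of rank $j$. Moreover,
$$\mathbb EX\le\frac{C}{\gamma^22^m}\Big(4^m+\sum_{l<m}2^{m-l}4^l(m-l)^3\Big)=O(\gamma^{-2}2^m)=O(T).$$
The same sum bounds the number of passes. With probability at least $0.9$ we have $X\le10\,\mathbb EX$, which controls all links at once.

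To obtain $\nu$, the machines add the integers $\lceil K\|\bar v^{(k)}\|^2/\gamma^2\rceil$ along the line. They send the total $s$ back and set $\nu=\gamma\sqrt{1+s/K}$. This takes $O(\log(K/\varepsilon))=O(d)$ bits per link and step. The overall failure probability is at most $0.31$. ∎

### A.2 An information inequality for $K$ machines

Let $\mathbb T$ be the complex unit circle. For a random point $z$ of a sphere or a torus, let $D(z)$ be the Kullback–Leibler divergence of its law from the uniform law. A *rectangle* is a product of measurable sets, one for each machine.

**Lemma A.2.** *A random unit vector $z\in\mathbb R^m$, with $m\ge2$, satisfies $\|\mathbb Ez\|^2\le1-e^{-2D(z)/(m-1)}$.*

*Proof.* Write $\mathbb Ez=\mu e$ with $e$ a unit vector. We may assume $0\le\mu<1$, since $\mu=1$ forces $D(z)=\infty$. Choose $r\in[0,1)$ with $\mu=2r/(1+r^2)$. The hyperbolic Poisson kernel $\big((1-r^2)/\|z-re\|^2\big)^{m-1}$ is a probability density on the sphere. Gibbs' and Jensen's inequalities give
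$$D(z)\ge(m-1)\log\frac{1-r^2}{1-2r\mu+r^2}=\frac{m-1}2\log\frac1{1-\mu^2}.\qquad∎$$

**Lemma A.3.** *Let $z_1,\dots,z_q\in\mathbb T^m$ be independent, with coordinatewise product $Z$. Given these vectors, draw independent $W_i\in\mathbb T$ with densities $1+\mathrm{Re}(\bar wZ_i)$. Then*
$$D(W)\le\frac{\sum_kD(z_k)}{q\log(q+1)}.$$

*Proof.* Condition on the first $i-1$ coordinates of every $z_k$. The variables $z_{k,i}$ remain independent. Let $\mu_k$ and $D_k$ be their conditional means and divergences, and put $p=\prod_k|\mu_k|^2$.

The variable $W_i$ is conditionally independent of $W_{<i}$ and has density $1+\mathrm{Re}(\bar w\prod_k\mu_k)$. Its divergence is at most its $\chi^2$-divergence, which equals $p/2$. By Lemma A.2 and the AM–GM inequality,
$$2\sum_kD_k\ \ge\ \sum_k\sum_{r\ge1}\frac{|\mu_k|^{2r}}r\ \ge\ \sum_{r=1}^q\frac{q\,p^{r/q}}r\ \ge\ p\,q\log(q+1).$$
By convexity, conditioning only on $W_{<i}$ gives no larger expected divergence. Take expectations, sum over $i$, and apply the chain rule on both sides. ∎

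**Proposition A.4.** *Let machine $k$ hold $z_k\in\mathbb T^m$, for $k\le K$. Fix signs $\vartheta_i\in\{\pm1\}$, put $\chi_i=\mathrm{Re}\prod_kz_{k,i}$, and let $P_s$ have density $\prod_i(1+s\vartheta_i\chi_i)$. Partition the inputs into at most $2^B$ rectangles, and let $P_s^\Pi$ be the law of the part containing the input. For $0\le\rho\le1/4$,*
$$\mathrm{KL}(P^\Pi_\rho\,\|\,P^\Pi_0)\le6\eta\rho^2B\log2,\qquad\text{where }\ \eta=\frac{13}{q\log(q+1)},\quad q=\lfloor K/2\rfloor .$$

*Proof.* Absorb the signs into $z_1$. Fix a rectangle $\mathcal R$ of positive measure, and put $p(s)=P_s(\mathcal R)$ and $u=-\log p$. We first show that
$$u''(s)\le4\eta\,u(s)\qquad\text{for }|s|\le1/2.\tag{1}$$

*Step 1: the point $s=0$.* Take expectations under $P_0(\cdot\mid\mathcal R)$. The $z_k$ are then independent, and $\sum_kD(z_k)=u(0)$. Differentiation gives
$$-u''(0)=\sum_{i\ne i'}\mathbb E\chi_i\chi_{i'}-\Big(\sum_i\mathbb E\chi_i\Big)^2.\tag{2}$$

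Split the machines into two groups, each of size at least $q$. Lemma A.3 gives independent vectors $W,W'$ with $D(W)+D(W')\le u(0)/(q\log(q+1))$.

Multiply each coordinate of $W$ and $W'$ by an independent radius, distributed as the length of a standard Gaussian in $\mathbb R^2$. Call the results $G,G'\in\mathbb C^m=\mathbb R^{2m}$. Then $\mathbb E\|G\|^2=2m$, and $G$ has divergence $D(W)$ from the standard Gaussian. Gaussians maximize entropy for a given covariance, so the covariance $\Sigma$ of $G$ satisfies $\log\det\Sigma\ge-2D(W)$. Likewise, the covariance $\Sigma'$ of $\overline{G'}$ satisfies $\log\det\Sigma'\ge-2D(W')$.

Let $\chi'_i=\mathrm{Re}(G_iG'_i)$, so that $\sum_i\chi_i'=\langle G,\overline{G'}\rangle$. Independence, and the inequality $t\ge1+\log t$ for the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$, give
$$\mathrm{Var}\sum_i\chi'_i\ \ge\ \mathrm{tr}(\Sigma\Sigma')\ \ge\ 2m-2D(W)-2D(W').$$

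We have $\mathbb E[W_i\mid z]=Z_i/2$ and $\mathbb E[W_i^2\mid z]=0$. The radii have mean $\sqrt{\pi/2}$ and second moment 2. Given $z$, the $\chi'_i$ are therefore independent, with means $(\pi/8)\chi_i$ and second moments 2. Comparing with (2),
$$-(\pi/8)^2u''(0)=\mathrm{Var}\sum_i\chi'_i-2m .$$
Since $128/\pi^2<13$, we obtain $u''(0)\le\eta u(0)$.

*Step 2: general $s$.* Write
$$1+(s+t)\chi_i=\tfrac12(1+2s\chi_i)+\tfrac12(1+2t\chi_i).$$
Mark each coordinate independently with probability $1/2$. At each marked coordinate, draw all $K$ phases from the density $1+2s\chi_i$. Call the outcome $\omega$; its law does not depend on $t$.

The section of $\mathcal R$ at $\omega$ is a rectangle in the unmarked coordinates. If $p_\omega$ is its probability function, then $p(s+t)=\mathbb E\,p_\omega(2t)$. Sections of measure zero contribute nothing. For the others, Step 1 states that, at zero,
$$p_\omega''\ge (p_\omega')^2/p_\omega-\eta\,p_\omega\log(1/p_\omega).$$
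Average over $\omega$, using Cauchy–Schwarz and the concavity of $p\log(1/p)$. At $s$ this gives $p''\ge(p')^2/p-4\eta p\log(1/p)$, which is (1).

*Step 3: integration.* On $[0,\rho]$, the function $v(t)=u(\rho+t)+u(\rho-t)$ satisfies $v''\le4\eta v$ and $v'(0)=0$. Variation of constants gives $v(\rho)\le v(0)\cosh(2\sqrt\eta\rho)$. Since $2\sqrt\eta\rho\le2.17$,
$$[u(0)-u(\rho)]+[u(2\rho)-u(\rho)]\le6\eta\rho^2u(\rho).$$
Average over the parts under $P_\rho$. The left side becomes $\mathrm{KL}(P^\Pi_\rho\|P^\Pi_0)+\mathrm{KL}(P^\Pi_\rho\|P^\Pi_{2\rho})$. The average of $u(\rho)$ is the entropy of the part, which is at most $B\log 2$. ∎

### A.3 A search problem

Fix positive integers $n,L,N_0$, and put
$$\rho=\frac1{4\sqrt{N_0}},\qquad q_0=480^2,\qquad B^*=\Big\lceil\frac{nLK\log K}{\rho^2}\Big\rceil,\qquad M=10^6B^*.$$
Assume that $\log M\le n/1000$. Greedy selection and Hoeffding's inequality give a code $\mathcal C\subset\{\pm n^{-1/2}\}^n$ with $|\mathcal C|\ge e^{n/8}$ and pairwise inner products at most $1/2$.

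The input distribution $P$ consists of $L$ independent *puzzles*. Puzzle $t$ has a hidden uniform *direction* $\theta_t\in\mathcal C$ and an independent hidden uniform *tag* $j_t\in[M]$. Given these, the following three objects are independent.

- Machine 1 holds a table $H_t:\mathcal C\to[M]$, uniform subject to $H_t(\theta_t)=j_t$.
- Machines 1 and $K$ hold tables $A_t$ and $A_t'$, respectively, from $[M]$ to $[M^2]$. They are uniform subject to $A_t(j_t)=A'_t(j_t)$.
- Machine $k$ holds phases $z_{k,t,i}\in\mathbb T^{q_0\times n}$ for $i\in[N_0]$. With $\chi_{t,i,l,p}=\mathrm{Re}\prod_kz_{k,t,i,l,p}$, their joint density is $\prod_{i,l,p}(1+\rho\sqrt n\,\theta_{t,p}\,\chi_{t,i,l,p})$.

Thus the phases reveal the direction, the table $H_t$ converts it into the tag, and the other two tables allow a proposed tag to be checked.

**Lemma A.5.** *Partition the inputs into at most $2^B$ rectangles. Suppose that machine 1, given the part and its own input, finds all $L$ tags with probability at least $0.6$. Then $B\ge cB^*$.*

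*Proof.* Assume $B\le B^*$. Refine the partition by machine 1's answers $\hat j_t$. There are now at most $2^{B'}$ rectangles, where $B'=B+L\lceil\log_2M\rceil\le2B^*$. Let $\bar P_t$ be $P$ with $H_t$ replaced by an independent uniform table. Then $P\le M\bar P_t$.

*Step 1: the tag is hard to find under $\bar P_t$.* Fix everything except $j_t,A_t,A_t'$. Let $U$ be the law of two independent uniform tables, and let $U_j$ be this law conditioned on agreement at $j$.

On a rectangle $\mathcal R$, let $\alpha_j$ and $\alpha_j'$ be the densities of $A_t(j)$ and $A'_t(j)$ under $U(\cdot\mid\mathcal R)$. Averaging over a uniform common value,
$$\frac{U_j(\mathcal R)}{U(\mathcal R)}=\mathbb E[\alpha_j\alpha_j']\ge1-\mathbb E(1-\alpha_j)_+-\mathbb E(1-\alpha'_j)_+ .$$
The divergences of these $2M$ marginals sum to at most $\log(1/U(\mathcal R))$, whose mean under $U$ is at most $B'$. By Pinsker's inequality, the laws of the part under $U_j$ and $U$ have total variation distance at most $\sqrt{B'/M}$ on average over $j$. Hence
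$$\bar P_t(\hat j_t=j_t)\le1/M+\sqrt{B'/M}\le0.01 .$$

*Step 2: finding the tag gives a short list of directions.* Let $\mathcal H_t$ be the set of tables that can replace $H_t$ in machine 1's input without leaving the current part. Define
$$\mathcal L_t=\Big\{\theta\in\mathcal C:\ \max_j\Pr_{H\in\mathcal H_t}\big(H(\theta)=j\big)>2/M\Big\},$$
where $H$ is uniform on $\mathcal H_t$. This list depends only on the part and on machine 1's input.

Suppose that $\mathcal H_t$ has density $e^{-h}$. The marginal divergences of the entries of $H$ sum to at most $h$. By Pinsker's inequality each listed direction contributes at least $2/M^2$, so $|\mathcal L_t|\le hM^2/2$. A union bound over the parts gives $P(h>M)\le M2^{B'}e^{-M}\le0.01$.

Now fix everything except $H_t$. The probability of a part under $P$ is its probability under $\bar P_t$ multiplied by $M\Pr_{H\in\mathcal H_t}(H(\theta_t)=j_t)$. This factor is at most 2 when $\theta_t\notin\mathcal L_t$. By Step 1,
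$$P(\hat j_t=j_t,\ \theta_t\notin\mathcal L_t)\le0.02 .$$

Let $E$ be the event that at least $L/2$ indices satisfy both $\theta_t\in\mathcal L_t$ and $|\mathcal L_t|\le M^3$. Markov's inequality gives $P(E)\ge0.6-2(0.03)>1/2$.

*Step 3: short lists need information from the phases.* Let $Q$ be $P$ with all phases made independent and uniform. If all the tables $H_t$ are also made independent and uniform, the directions become independent of the inputs. The density of $Q$ with respect to that law is at most $M^L$. Therefore
$$Q(E)\le M^L2^L\big(M^3e^{-n/8}\big)^{L/2}\le e^{-nL/20}.$$

Fix all directions, tags and tables; their law is the same under $P$ and $Q$. Refining the partition by $E$ leaves at most $2^{B'+1}$ rectangles in the phases. Proposition A.4, convexity and data processing give
$$6\eta\rho^2(B'+1)\log2\ \ge\ P(E)\log\frac1{Q(E)}-\log2\ \ge\ \frac{nL}{50}.$$
The resulting lower bound on $B'+1$ has order $B^*$. It is also at least $nL/250$, because $\eta\rho^2\le1.18$. Since $B'+1-B\le nL/600$, the claim follows. ∎

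### A.4 Encoding the search problem in a pipeline

Call a map *tame* if it and its first two derivatives are bounded by absolute constants. A sum of uniformly tame maps whose supports have disjoint interiors is tame. We use three building blocks:

- a smooth step $\sigma$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\sigma'>0$ on $(0,1)$;
- the bump $b_r(v)=\sigma(2-\|v\|/r)$, equal to 1 for $\|v\|\le r$ and to 0 for $\|v\|\ge2r$;
- a tame, 1-Lipschitz radial map $\mathrm{clip}_r$, equal to the identity for $\|v\|\le r$, whose norm is nondecreasing in $\|v\|$ and at most $2r$.

All radii will be absolute constants. We choose a large constant $U$, and then a larger constant $Y$.

**Parameters.** Only machine 1 has parameters. They are $x=\lambda(u,y_1,\dots,y_L)$, with $u\in\mathbb R^n$ and $y_t\in\mathbb R^M$. The scale satisfies $\lambda\le1$ and $\lambda^2\rho L\le1$. The vector $u$ will hold the current direction, and $y_t$ will record tag $t$.

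**Selecting a puzzle.** Put $V_t=\sigma(\|y_t\|/Y-1)$ and $\omega_t=(1-V_t)\prod_{s<t}V_s$.

The map $y\mapsto\omega$ is tame into $\ell_1$, uniformly in $Y\ge1$. Indeed, $\omega$ is multilinear in $V$, and for $s<t$,
$$\|\partial_{V_t}\omega\|_1\le2\prod_{r<t}V_r,\qquad\|\partial_{V_s}\partial_{V_t}\omega\|_1\le2\prod_{r<t,\,r\ne s}V_r .$$
Also $\|\nabla V_t\|^2\le C(1-V_t)$, because $1-V_t$ is nonnegative with Lipschitz gradient. The claim follows from the chain rule, Cauchy–Schwarz, and the bounds
$$\sum_t(1-V_t)\prod_{r<t}V_r\le1,\qquad\sum_{s<t}(1-V_s)(1-V_t)\prod_{r<t,\,r\ne s}V_r\le1 .$$
Each sum adds the probabilities of disjoint events: the position of the first failure, or of the first two failures, in independent trials.

**Checking a tag.** For $y\in\mathbb R^M$, let $\zeta_j(y)=y_j-(1+\sum_{j'\ne j}y_{j'}^2)^{1/2}$. The sets $\{\zeta_j>0\}$ are disjoint. Choose unit vectors $\kappa(j,a)$, indexed by $[M]\times[M^2]$, in dimension $O(\log M)$ and with pairwise inner products at most $1/2$. Put $\beta(\zeta)=\frac34\sigma(\zeta)+\frac18\sigma(\zeta/(3Y))$ and
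$$v_t=\sum_j\beta(\zeta_j(y_t))\,\kappa(j,A_t(j)),\qquad\Phi_t(v)=C_1\sum_jb_{1/8}\big(v-\kappa(j,A'_t(j))\big).$$
Both maps are tame. A nonnegative multiple of one vector $\kappa$ is at distance at least $\sqrt3/2$ from every other one. So if $A_t$ and $A_t'$ agree only at $j_t$, then
$$\Phi_t(v_t)=\Psi(\zeta_{j_t}(y_t)),\qquad\text{where }\Psi=C_1\sigma(8\beta-6).$$
The function $\Psi$ is nondecreasing, with positive derivative on $[1,2Y]$. Fix the constant $C_1$ so that $\Psi'\ge4Y$ there.

**Converting a direction into a tag.** Let $\phi$ be tame and nondecreasing, with $\phi'=6$ on $[-1,4]$. Define
$$\Upsilon(u,y)=\sum_t\omega_t\sum_{\theta\in\mathcal C}b_{U/4}(u-U\theta)\,\phi\big(y_{t,H_t(\theta)}\big).$$
This map is tame, and $\|\nabla_u\Upsilon\|\le1$ when $U$ is large.

**The stages.** The examples are $i\in[N_0]$. Activations have the form $\lambda(\alpha,w,\sqrt\rho\,v)$, with an *address* $\alpha\in\mathbb R^{L+N_0}$, a signal $w\in\mathbb C^{q_0\times n}$, and $v=(v_1,\dots,v_L)$. The *cells* are the addresses $\alpha_{t,i}=(e_t,e_i)$. Put $R=4U\sqrt{q_0}+1$.

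On example $i$, the first stage computes $v$ as above, together with
$$\alpha=(\omega,e_i),\qquad w_{l,p}=\sum_tb_{1/20}(\omega-e_t)\,z_{1,t,i,l,p}\,\mathrm{clip}_{2U}(u)_p .$$

A middle stage $k$ leaves $\alpha$ and $v$ unchanged. With $\odot$ the coordinatewise product, it applies
$$w\mapsto\sum_{t,i}\psi(\|\alpha-\alpha_{t,i}\|)\;z_{k,t,i}\odot\mathrm{clip}_{2R}(w).$$
Here $\psi$ is a $C^1$ function with values in $[0,1]$, equal to 1 on $[0,1/5]$ and to 0 on $[3/5,\infty)$, such that
$$|\psi'|\le C\min\{1,\ (1-\psi+1/K)\log(K+1)\}.\tag{3}$$
To construct it, let $F(a)=\int_0^a ds/\min\{1,(s+1/K)\log(K+1)\}$. Then $F(1)\le2$, and we set $\psi(r)=1-F^{-1}\big(F(1)\,\sigma((5r-1)/2)\big)$.

For a small absolute constant $c_0$, the last stage and the only regularizer are
$$a_K=-c_0\lambda^2\Big[\frac{2U\,b_R(w)}{q_0\sqrt n}\sum_{t,i}b_{1/20}(\alpha-\alpha_{t,i})\sum_{l,p}\mathrm{Re}(z_{K,t,i,l,p}w_{l,p})+\rho\sum_t\Phi_t(v_t)\Big],$$
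$$r_1=c_0\lambda^2\rho\big[\tfrac12\|u\|^2+\tfrac12\|y\|^2-\Upsilon(u,y)\big].$$
Each machine can build its stage from its own input to the search problem.

**Lemma A.6.** *For all inputs, the pipeline satisfies A1, and it satisfies A2 with $\Lambda=O(\log K)$.*

*Proof.* *Exact passes.* If the exact signal $w$ is nonzero, then $\|w\|\le R-1$ and the address is within $1/10$ of a cell. Each middle stage then acts locally as a rotation. If $w=0$, its Jacobian is block diagonal with norm at most one. Thus $h_k$ has the same formula as $h_1$, with $z_1$ replaced by $z_1\odot\dots\odot z_k$. It is $O(1)$-Lipschitz in $x$, and its norm is $O(1)$ because $\lambda^2\rho L\le1$.

Similarly, the loss as a function of an arbitrary activation at link $k$ has the same formula as $a_K$, with $z_K$ replaced by $z_{k+1}\odot\dots\odot z_K$. To check this, note that $\psi=1$ wherever the address bump is nonzero, and that clipping cannot bring a norm above $2R$ below $2R$. This function has gradient and Hessian of norm $O(1)$. The required bounds on exact backward messages follow.

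The Hessian of $f_i$ has norm $O(c_0)$, since the terms $\Phi_t(v_t)$ depend on separate blocks. The part of $f_i$ that depends on $i$ has gradient $O(c_0\lambda)$. Finally, $f(0)-\inf f=O(c_0\lambda^2(1+\rho L))$. So A1 holds for small $c_0$.

*Perturbed passes.* The $v$-component passes through identity maps into a separate smooth term, so its errors are $O(\delta)$. For the other components, divide all messages and errors by $\lambda$. This reduces the claim to the case $\lambda=1$.

Suppose first that $\delta<1/20$ and the exact address is within $3/20$ of a cell. The middle stages then act as the same linear isometries in both passes, so all errors are $O(\delta)$.

In every other case, three quantities are $O(\delta)$: the exact signal $w$, the exact backward messages, and the backward message computed by machine $K$ in the perturbed pass. If $\delta\ge1/20$, this holds because they are $O(1)$. Otherwise the exact and perturbed addresses are more than $1/10$ from every cell, and all three vanish.

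Middle stages do not increase $\|w\|$, so the forward errors are $O(\delta)$. Let $g_k$ be the norm of the $w$-component of the backward message received by middle stage $k$. Let $\psi_k$ be the value of $\psi$ at the distance from its perturbed address to the nearest cell. The stage passes on a $w$-component of norm at most $\psi_kg_k$. Telescoping gives
$$\max_kg_k=O(\delta),\qquad\sum_k(1-\psi_k)g_k=O(\delta).$$
The stage adds at most $4R|\psi'_k|g_k$ to the address component. By (3), these additions sum to $O(\delta\log K)$. The first stage has a bounded Jacobian, so the gradient error has the same order. ∎

Define
$$\hat\theta_{t,p}=\frac2{\rho\sqrt n\,q_0N_0}\sum_{i,l}\chi_{t,i,l,p},$$
whose mean given $\theta_t$ is $\theta_{t,p}$. Call an outcome *good* if, for every $t$, the tables $A_t,A'_t$ agree only at $j_t$ and $\|\hat\theta_t-\theta_t\|\le1/20$.

An outcome is good with probability at least $0.99$. Extra agreements have probability at most $L/M$. For the second condition, let $X_p$ be the centred average of the $\chi_{t,i,l,p}$ over $i$ and $l$. Hoeffding's lemma gives $\mathbb E\exp(q_0N_0X_p^2/4)\le\sqrt2$. Hence $\sum_pX_p^2\le8n/(q_0N_0)$ except with probability $e^{-n}$. This implies $\|\hat\theta_t-\theta_t\|^2\le512/q_0<1/400$. Finally, $L/M+Le^{-n}\le0.01$.

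**Lemma A.7.** *For a good outcome, if $\|\nabla f(x)\|\le c_0\lambda\rho$, then $j_t$ is the index of the largest coordinate of $y_t$ for every $t$.*

*Proof.* Averaging over the examples gives $f=c_0\lambda^2\rho\,g(u,y)$, where
$$g=\tfrac12\|u\|^2+\sum_t\Big[\tfrac12\|y_t\|^2-\Psi(\zeta_{j_t}(y_t))\Big]-\Upsilon-U\sum_tb_{1/20}(\omega-e_t)^2\langle\hat\theta_t,\mathrm{clip}_{2U}(u)\rangle .$$
The hypothesis says that $\|\nabla g\|\le1$.

Fix $t$, and write $y_t=(s,y')$, where $s$ is coordinate $j_t$. The gradient of the bracket is
$$\Big(s-\Psi',\ \ y'\big(1+\Psi'/\sqrt{1+\|y'\|^2}\big)\Big).$$
The last two terms of $g$ have gradients bounded independently of $Y$. So $\|y'\|\le C_2$ and $|s-\Psi'|\le C_2$, for a constant $C_2$ independent of $Y$. In particular, $s\ge-C_2$.

Take $Y$ large compared with $C_2$. If $Y\le\|y_t\|\le2Y$, then $\zeta_{j_t}(y_t)\in[1,2Y]$. This gives $\Psi'\ge4Y>s+C_2$, a contradiction. If $\|y_t\|>2Y$, then $s$ is the largest coordinate, as required.

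It remains to exclude $\|y_t\|<Y$. Let $t$ be the first such index. All earlier blocks have norm above $2Y$, so $\omega=e_t$ in a neighbourhood of the point. The gradient in $u$ first gives $\|u\|\le2+1.05U<2U$, so clipping is inactive. It then gives
$$\|u-U\theta_t\|\le2+U/20<U/4 .$$
Since $H_t(\theta_t)=j_t$, we have $\Upsilon=\phi(s)$ locally. Therefore $\|y'\|\le1$ and $|s-\Psi'-\phi'(s)|\le1$. The last inequality fails in each possible range of $s$:

- for $s<-1$, because $\Psi',\phi'\ge0$;
- for $-1\le s\le4$, because $\phi'(s)=6$;
- for $4<s<Y$, because $\zeta_{j_t}(y_t)\in[1,Y]$ and so $\Psi'\ge4Y$. ∎

**Proof of Theorem 3.1(b).** The $j$ links with the smallest budgets cut the line into $j+1$ segments. Use the construction above with $j+1$ in place of $K$. Put its first stage on machine 1, its last stage on machine $K$, and one middle stage in each remaining segment. All other stages are identity maps. By Lemma A.6, the result satisfies A1 and A2 whenever $\Lambda\ge C\log K$.

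Choose
$$N_0=\min\Big\{N,\Big\lfloor\frac{c_0^2}{16\varepsilon^2}\Big\rfloor\Big\},\qquad\lambda=\frac{\varepsilon}{c_0\rho},\qquad L=\Big\lfloor\frac1{\lambda^2\rho}\Big\rfloor,\qquad n=\Big\lfloor\frac d{4q_0}\Big\rfloor .$$
Then $\lambda\le1$, both $L$ and $N_0$ are at most $\varepsilon^{-2}$, and $L/\rho^2=\Theta(T)$. Also $\log M=O(\log(dK/\varepsilon))$. The assumption on $d$ ensures that $\log M\le n/1000$. It also ensures that the $L+N_0+2q_0n+O(L\log M)$ activation coordinates fit in $\mathbb R^d$.

Run the protocol on an input drawn from $P$. By Lemma A.7, machine 1's output reveals all tags with probability at least $2/3-0.01$. Fix the random bits so that this remains true.

Given the records of the $j$ chosen links, the behaviour of each segment depends only on its own input. These records therefore partition the inputs into at most $2^{B_{(1)}+\dots+B_{(j)}}$ rectangles. Machine 1's output depends only on the part and on its own input. Lemma A.5 now gives
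$$B_{(1)}+\dots+B_{(j)}\ \ge\ c\,\frac{nL}{\rho^2}\,(j+1)\log(j+1)\ \ge\ c'\,dT\,j\log(j+1).\qquad∎$$

## B Proof of Theorem 3.2

An example consists of rotations $R_1,\dots,R_{K-1}\in SO(d)$ and a unit vector $y$. Let $P_0$ make them independent and uniform, and put $\chi=\langle y,R_{K-1}\cdots R_1e_1\rangle$. The two instances have example distributions $P_\pm$, with densities $1\pm\chi/2$ relative to $P_0$.

The only parameter is a scalar $x$ on machine 1. Set
$$a_1=\tfrac12\sin(x)R_1e_1,\qquad a_k(h)=R_kh,\qquad a_K(h)=\langle y,h\rangle,\qquad r_1=x^2/(8d).$$
Then A1 and A2 hold with $\Lambda=O(1)$. Since $\mathbb E_0\chi^2=1/d$, we have $f'(x)=(x\pm\cos x)/(4d)$. An $\varepsilon$-stationary point is negative under $P_+$ and positive under $P_-$. A successful protocol therefore distinguishes the two distributions. By Pinsker's inequality, its observations must have divergence at least $2/9$ between them.

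Reveal $R_1$ and $y$ for every example, and condition on the past. Put $q=K-2$ and $B=b(d-1)q$. Given the current $R_1$ and $y$, the messages partition the middle rotations into at most $2^B$ rectangles.

On one rectangle, let $e^{-D_k}$ be the Haar measure of its $k$-th side, and let $\mu$ be the conditional mean of $\chi$ under $P_0$. The rotations are conditionally independent. Lemma A.2, applied to $R_ku$ for each unit vector $u$, gives $\|\mathbb ER_k\|_{\rm op}^2\le1-e^{-2D_k/(d-1)}$. By Jensen's inequality,
$$\mu^2\le\exp\Big(-\sum_ke^{-2D_k/(d-1)}\Big)\le\exp\Big(-q\exp\Big(-\frac{2\sum_kD_k}{q(d-1)}\Big)\Big).$$

The rectangles with $\sum_kD_k>B\log2+q$ have total $P_0$-measure at most $e^{-q}$. Hence
$$\mathbb E_0\mu^2\le e^{-q}+\exp(-e^{-2}q4^{-b})\le2\exp(-q4^{-b}/8).$$

Under $P_\pm$, the new observations have densities $1\pm\mu/2$ relative to their law under $P_0$. Their divergence is at most their $\chi^2$-divergence, which is at most $2\,\mathbb E_0\mu^2$. By the chain rule, $m$ examples give divergence at most $4m\exp(-q4^{-b}/8)$. Comparing this with $2/9$ proves the theorem. ∎

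## C Limitations and Future Directions

**Width and stability.** Theorem 3.1(b) needs $d\ge C\varepsilon^{-2}\log(K/\varepsilon)$ and $\Lambda\ge C\log K$. We do not know whether the full bound holds for constant $\Lambda$. For links of rank much smaller than $\Lambda$, a gap between $\log(j+1)$ and $\log\Lambda$ remains.

**Practical models.** The hard instances are synthetic, the constants are large, and we report no experiments. The results do not exclude stronger compression for particular pretrained models. In the range covered by Theorem 3.1(b), a guarantee of that kind must use structure beyond A1 and A2.
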